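# Optimal numbers of resolvent and forward evaluations for two maximal monotone operators and 2-generalized hybrid mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a 2-generalized hybrid self-mapping of a closed convex set $C$ in a real Hilbert space $H$, let $A:C\to H$ be 1-inverse strongly monotone, and let $B$ and $F$ be maximal monotone operators with domains in $C$. Suppose that $\operatorname{Fix}(T)\cap(A+B)^{-1}0\cap F^{-1}0$ contains a point within distance $D$ of the starting point. We determine the smallest residual that a deterministic method can guarantee with $n$ resolvent evaluations of parameter at most $R\ge2$ and $N$ evaluations of $T$ and $A$. Projections onto intersections of $C$ with half-spaces are not counted. For infinite-dimensional $H$ the answer is
$$D\Big(\frac1n+\frac1{\sqrt{nR}}+\frac1{\sqrt N}\Big),$$
up to factors depending only on a bound for the coefficients of $T$. With unrestricted parameters, residual $\varepsilon$ therefore costs order $D/\varepsilon$ resolvents and order $D^2/\varepsilon^2$ forward evaluations. These orders are compatible with strong convergence to the solution of a strongly monotone hierarchical variational inequality. In contrast, $n$ Cesàro means of any lengths cannot guarantee a residual below order $D/\sqrt n$. Nor can $n$ resolvents when $T$ is merely continuous and quasi-nonexpansive.

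**Keywords:** 2-generalized hybrid mapping; maximal monotone operator; resolvent; oracle complexity; hierarchical variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Following Maruyama *et al.* [1], we call $T:C\to C$ *2-generalized hybrid* if, for some real $\alpha_1,\alpha_2,\beta_1,\beta_2$ and all $x,y\in C$,
$$
\begin{aligned}
&\alpha_1\|T^2x-Ty\|^2+\alpha_2\|Tx-Ty\|^2+(1-\alpha_1-\alpha_2)\|x-Ty\|^2\\
&\quad\le\beta_1\|T^2x-y\|^2+\beta_2\|Tx-y\|^2+(1-\beta_1-\beta_2)\|x-y\|^2.
\end{aligned}\tag{1.1}
$$
The class contains the nonexpansive, nonspreading [2] and generalized hybrid [3] mappings. Its members may be discontinuous.

Let $A:C\to H$ be $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. Let $B$ and $F$ be maximal monotone operators with domains in $C$, and write $J_r^B=(I+rB)^{-1}$ and $J_r^F=(I+rF)^{-1}$. We seek a point of
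$$\Omega=\operatorname{Fix}(T)\cap(A+B)^{-1}0\cap F^{-1}0,\tag{1.2}$$
which is assumed nonempty. After multiplying $A$ and $B$ by $\alpha$, we take $\alpha=1$.

In 2012, Hojo *et al.* [4] combined Halpern's iteration [5] with Baillon's means [6] to approximate fixed points of 2-generalized hybrid mappings in norm. In the same year, Lin and Takahashi [7] treated a variational inequality over $(A+B)^{-1}0\cap F^{-1}0$. Wangkeeree and Boonkong [8] joined these ideas in the scheme
$$
\begin{cases}
z_n=J^B_{\lambda_n}(I-\lambda_nA)J^F_{r_n}x_n,\\
x_{n+1}=t_n\gamma g(x_n)+(I-t_nV)\big(\frac1n\sum_{k=0}^{n-1}T^kz_n\big).
\end{cases}\tag{1.3}
$$
Here $V:H\to H$ is Lipschitzian and $\bar\gamma$-strongly monotone, $g:H\to H$ is a $k_0$-contraction, and $0<\gamma<\bar\gamma/k_0$. Suppose that $t_n\in[0,1]$, $t_n\to0$, $\sum t_n=\infty$, $0<\inf\lambda_n\le\sup\lambda_n<2$ and $\liminf r_n>0$. Their Theorem 3.1 states that $x_n$ then converges strongly to the unique $p_0\in\Omega$ with
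$$\langle(V-\gamma g)p_0,q-p_0\rangle\ge0\quad\text{for all }q\in\Omega.\tag{1.4}$$

The first $n$ steps of (1.3) use $2n$ resolvents and about $n^2/2$ evaluations of $T$. This division of work is natural, since a resolvent may require solving an auxiliary equilibrium problem. It raises a question that a convergence theorem leaves open: *how many resolvents can be saved by evaluating $T$ many times?* We measure accuracy by
$$\operatorname{res}(w)=\|w-Tw\|+\|Tw-T^2w\|+\|w-J_1^B(w-Aw)\|+\|w-J_1^Fw\|,\qquad w\in C,$$
which vanishes exactly on $\Omega$. Evaluations of $T$ or $A$ are called *forward evaluations*.

For a single nonexpansive mapping, Halpern's iteration has residual $O(1/N)$ after $N$ evaluations [9, 10], and this is optimal [11]. Separate counts for different operations are the subject of Lan's sliding methods [12]. For nonsmooth convex minimization, $O(1/\varepsilon^2)$ subgradients can be combined with only $O(1/\varepsilon)$ communications [13] or projections [14]. The randomized ProxSkip method [15] achieves a similar saving. Zhang *et al.* [16] extended it to quasi-strongly monotone, star-cocoercive operators with a convex regularizer. These are the closest results we know. They do not cover (1.2), where there is no objective function or strong monotonicity, and $I-T$ need not be monotone or continuous.

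In this paper, we answer the question for deterministic methods in infinite-dimensional spaces and for all coefficients in (1.1). Theorem 3.4 gives the three-term formula in the abstract. In particular, $O(n)$ resolvents with parameters of order $n$ and $O(n^2)$ forward evaluations yield residual $O(D/n)$, and neither count can be reduced in order. So the proportion between the two kinds of work in (1.3) is the right one. The Cesàro means, however, leave the worst-case residual at order $D/\sqrt n$ or more, whatever their lengths. We also show that quasi-nonexpansiveness and demiclosedness do not suffice for the saving.

Our outer iteration is Peaceman–Rachford splitting [17] in a product space. The inner loop passes on both an average and a last state, as in [12, 13]. We also use shrinking sets in the spirit of [18]. The main new step is to constrain later iterates from both sides by two accumulated affine functions. Inequality (1.1) then reverses the order of time in these constraints, which takes the place of monotonicity of $I-T$.

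## 2 Preliminaries

We use standard properties of the metric projection $P_C$ and of resolvents [19]. In particular, $J_r^F$ and $I-J_r^F$ are 1-inverse strongly monotone.

Fix $\Lambda\ge1$ and assume $|\alpha_i|,|\beta_i|\le\Lambda$ in (1.1). The letter $\kappa$ denotes positive constants depending only on $\Lambda$, which may change from line to line.

A *method* is given $C$, $\Lambda$, a point $u\in C$ and a number $D>0$ such that $\|u-p\|\le D$ for some $p\in\Omega$. It learns about $T,A,B,F$ only through forward evaluations at points of $C$ and resolvent evaluations at points of $H$. Each query, including its resolvent parameter, may be any deterministic function of the earlier answers. The same holds for the output, which lies in $C$. Other operations are not counted.

For $x\in C$ and $y\in H$ put
$$\Delta_x(y)=\|Tx-y\|^2-\|x-y\|^2,\qquad\rho(x)=\big(\|x-Tx\|^2+\|Tx-T^2x\|^2\big)^{1/2}.$$
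The function $\Delta_x$ is affine, with gradient $2(x-Tx)$. We also write
$$W=\tfrac13(I+T+T^2),\qquad\pi x=\alpha_1T^2x+\alpha_2Tx+(1-\alpha_1-\alpha_2)x,$$
$$\sigma_0=\beta_1+\beta_2-\alpha_1-\alpha_2,\qquad\sigma_1=\beta_1-\alpha_1.$$
Note that $\|\pi x-x\|\le\kappa\rho(x)$.

**Lemma 2.1** *For $x,y\in C$, $l\in\{0,1\}$ and $p\in\operatorname{Fix}(T)$, we have $\Delta_y(p)\le0$ and*
$$\Delta_y(\pi x)\le\sigma_0\Delta_x(y)+\sigma_1\Delta_{Tx}(y),\tag{2.1}$$
$$\Delta_{T^ly}(x)\le\sigma_0\Delta_x(y)+\sigma_1\Delta_{Tx}(y)+\kappa\rho(x)\rho(y),\tag{2.2}$$
$$\|Wx-y\|^2-\|x-y\|^2\le\tfrac23\Delta_x(y)+\tfrac13\Delta_{Tx}(y)-\tfrac19\rho(x)^2.\tag{2.3}$$

*Proof* Subtract $\alpha_1\|T^2x-y\|^2+\alpha_2\|Tx-y\|^2+(1-\alpha_1-\alpha_2)\|x-y\|^2$ from both sides of (1.1). This gives (2.1), and the choice $x=p$ gives $\Delta_y(p)\le0$.

Next apply (2.1) to $x$ and $T^ly$. Change the argument $\pi x$ to $x$ on the left, and the argument $T^ly$ to $y$ on the right. By the formula for the gradients, each change costs at most $\kappa\rho(x)\rho(y)$. This proves (2.2). Finally, (2.3) follows from
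$$\|Wx-y\|^2=\frac13\sum_{i=0}^2\|T^ix-y\|^2-\frac19\sum_{0\le i<j\le2}\|T^ix-T^jx\|^2.\qquad\square$$

Given $U:C\to H$, points $c,s\in H$ and an integer $K\ge1$, set $s_0=s$ and
$$\xi_t=P_C\Big(\frac{Ks_{t-1}+c}{K+1}\Big),\qquad s_t=U\xi_t\qquad(t=1,\dots,K).$$
We call the $\xi_t$ the *inner points* and define $\mathcal S_K(U;c,s)=\big(\frac1K\sum_t\xi_t,\ s_K\big)$.

**Lemma 2.2** *If $(z,s^+)=\mathcal S_K(U;c,s)$, then for all $y\in C$,*
$$\|s^+-y\|^2-\|s-y\|^2+2\langle c-z,y-z\rangle\le\sum_{t=1}^K\big(\|U\xi_t-y\|^2-\|\xi_t-y\|^2\big).$$

*Proof* The projection inequality gives $K\langle s_{t-1}-\xi_t,\xi_t-y\rangle+\langle c-\xi_t,\xi_t-y\rangle\ge0$. Hence
$$\|\xi_t-y\|^2\le\|s_{t-1}-y\|^2+\tfrac2K\langle c-\xi_t,\xi_t-y\rangle.$$
Add $\|s_t-y\|^2-\|\xi_t-y\|^2$ to both sides, sum over $t$, and use the concavity of $\xi\mapsto\langle c-\xi,\xi-y\rangle$. $\square$

For lower bounds we use the classical resisting-oracle argument; see [11, 20]. Let $X$ be a separable real Hilbert space, let $T_0:X\to X$, and let $F_0$ be maximal monotone on $X$. For a linear isometry $Q:X\to H$ put
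$$T_Q=I+Q(T_0-I)Q^*,\qquad F_Q=QF_0Q^*.$$
Then $J_r^{F_Q}=I+Q(J_r^{F_0}-I)Q^*$. Thus $T_Q$ and $J_r^{F_Q}$ copy $T_0$ and $J_r^{F_0}$ on $QX$, and leave the component orthogonal to $QX$ unchanged.

**Lemma 2.3** *Let $\dim H=\infty$, $C=H$, $u=0$ and $A=B=0$. Suppose that a method makes a bounded number of evaluations on the problems $(T_Q,F_Q)$. Then there is a $Q$ with the following property. If $x$ is a query point or the output, then $Q^*x$ lies in the linear span of the vectors $T_0Q^*x'$ or $J_r^{F_0}Q^*x'$ corresponding to the earlier queries $x'$.*

*Proof* We define $Q$ on an increasing sequence of finite-dimensional subspaces, starting with $\{0\}$. Suppose that $Q$ is defined on $Y$ and that the next query is $x$. Let $O$ be the corresponding mapping $T_0$ or $J_r^{F_0}$, and put $y=(Q|_Y)^*x\in Y$. Extend $Q$ isometrically to $Y+\mathbb R\,Oy$, sending the new direction, if there is one, to a direction orthogonal to all queries so far, including $x$. Return $x+Q(Oy-y)$. Queries to $A$ or $B$ need no extension.

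At any stage, $Q$ can be completed to $X$ with all remaining directions orthogonal to the finitely many queries. Then $Q^*x=y$ for each query, so the answers are those of an actual problem. The method therefore stops. Complete $Q$ with the remaining directions orthogonal to the output as well. $\square$

## 3 Main results

We begin with the iterative scheme. Take $u\in C$, $D>0$, $a\in H$ and integers $1\le K\le m$. Start from
$$C_1=C,\qquad(w_1^1,w_1^2,w_1^3,w_1^4)=(u,\ u-Ka,\ u+Ka,\ u),\qquad s_1^1=u,\quad s_1^2=u-a.$$
For $k=1,\dots,m$ and $i=1,\dots,4$ compute
$$
\begin{cases}
x_k=P_{C_k}\big(\frac14\sum_iw_k^i\big),\qquad c_k^i=2x_k-w_k^i,\\
(z_k^1,s_{k+1}^1)=\mathcal S_K(W;c_k^1,s_k^1),\quad\text{with inner points }\xi_{kt},\\
(z_k^2,s_{k+1}^2)=\mathcal S_K(I-A;c_k^2,s_k^2),\quad\text{with inner points }\eta_{kt},\\
z_k^3=J_K^Bc_k^3,\qquad z_k^4=\big(c_k^4+KJ_{K+1}^Fc_k^4\big)/(K+1),\\
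w_{k+1}^i=2z_k^i-c_k^i,\\
C_{k+1}=\{y\in C_k:\ |L_k^0(y)|\le72D^2,\ |L_k^1(y)|\le72D^2\},
\end{cases}\tag{3.1}
$$
where
$$\ell_k^l=\sum_{t=1}^K\Delta_{T^l\xi_{kt}},\qquad L_k^l=\sum_{h\le k}\ell_h^l\qquad(l=0,1).$$
The outputs are $b=\frac1m\sum_kx_k$ and $a^+=\frac1{mK}\sum_{k,t}A\eta_{kt}$. The scheme uses $2m$ resolvents and $3mK$ forward evaluations. It does not use the coefficients in (1.1).

**Theorem 3.1** *Let $T,A,B,F$ be as in Section 1. Suppose that $p\in\Omega$, $\|u-p\|\le D$ and $K\|a-Ap\|\le D$. Then (3.1) is well defined, $\|b-p\|\le2D$, and*
$$\operatorname{res}(b)\le\frac{\kappa D}{\sqrt{mK}},\qquad\|a^+-Ap\|\le\frac{\sqrt8\,D}{\sqrt{mK}}.$$

*Proof* Put $a^*=Ap$ and replace $A,B,a$ by $A-a^*,B+a^*,a-a^*$. This translates $w_k^2,w_k^3,s_k^2$ by $Ka^*,-Ka^*,a^*$, respectively. It changes neither the residual nor the points $x_k,z_k^i,\xi_{kt},\eta_{kt}$. We may therefore assume that $Ap=0$, $0\in Bp$ and $K\|a\|\le D$.

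(a) *An energy inequality.* Write $\tilde F=I-J_1^F$. Put $y=J_{K+1}^Fc_k^4$ and $v=(c_k^4-y)/(K+1)$. Then $v\in Fy$ and $z_k^4=y+v$, so $v=\tilde Fz_k^4$. Consequently
$$c_k^4-z_k^4=K\tilde Fz_k^4,\qquad c_k^3-z_k^3\in KBz_k^3.$$
Define further affine functions by
$$\ell_k^2(y)=\sum_t\big(2\langle A\eta_{kt},y-\eta_{kt}\rangle+\|A\eta_{kt}\|^2\big),\qquad\ell_k^i(y)=2\langle c_k^i-z_k^i,y-z_k^i\rangle\quad(i=3,4),$$
$$L_j^i=\sum_{k\le j}\ell_k^i,\qquad\Theta_j(y)=2\sum_{k\le j}\sum_{i=1}^4\langle w_k^i-x_k,y-x_k\rangle.$$
The projection inequality gives $\Theta_j\le0$ on $C_j$. Put
$$E_k(y)=\frac12\sum_{i=1}^4\|w_k^i-y\|^2+\|s_k^1-y\|^2+\|s_k^2-y\|^2.$$
Apply the identity $\|2x-w-y\|^2=\|w-y\|^2+4\langle w-x,y-x\rangle$ to the reflections defining $c_k^i$ and $w_{k+1}^i$. Then use Lemma 2.2 and (2.3), and sum over $k\le j$. For all $y\in C$ we obtain
$$E_{j+1}(y)+\frac19\sum_{k\le j,\,t}\rho(\xi_{kt})^2\le E_1(y)+\Big(\Theta_j+\frac23L_j^0+\frac13L_j^1+L_j^2+L_j^3+L_j^4\Big)(y).\tag{3.2}$$

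(b) *Bounds obtained at $p$.* We have
$$E_1(p)=3\|u-p\|^2+K^2\|a\|^2+\|u-a-p\|^2\le8D^2.$$
Every $\ell_k^i(p)$ is nonpositive. Inverse strong monotonicity gives, more precisely,
$$\ell_k^2(p)\le-\sum_t\|A\eta_{kt}\|^2,\qquad\ell_k^4(p)\le-2K\|\tilde Fz_k^4\|^2.$$
If $p\in C_j$, then the first $j$ steps are defined and $\Theta_j(p)\le0$. So (3.2) yields
$$|L_j^0(p)|,\ |L_j^1(p)|\le24D^2,\qquad\Theta_j(p)\ge-8D^2,\tag{3.3}$$
and $p\in C_{j+1}$. By induction the scheme is well defined. Moreover, (3.2) gives $\sum_i\|w_k^i-p\|^2\le16D^2$ for $k\le m+1$, hence $\|x_k-p\|\le2D$. It also gives
$$\sum_{k,t}\rho(\xi_{kt})^2\le72D^2,\qquad\sum_{k,t}\|A\eta_{kt}\|^2\le8D^2,\qquad K\sum_k\|\tilde Fz_k^4\|^2\le4D^2.\tag{3.4}$$
The assertions on $\|b-p\|$ and $a^+$ follow.

By (3.4) and the Cauchy–Schwarz inequality,
$$\sum_k\|\nabla\ell_k^i\|\le\kappa D\sqrt{mK}\le\kappa mD\qquad(i=0,1,2,4).\tag{3.5}$$
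The weaker bound $\kappa mD$ also holds for $i=3$, because $\|c_k^3-z_k^3\|\le\|c_k^3-p\|\le8D$. Since $z_h^i-x_h=\frac12(w_{h+1}^i-w_h^i)$, every interval $\mathcal I$ of indices satisfies
$$\Big\|\sum_{h\in\mathcal I}(z_h^i-x_h)\Big\|\le4D.\tag{3.6}$$
Thus, for any intervals $\mathcal I_k$, any $i\in\{0,\dots,4\}$ and any $i'\in\{1,\dots,4\}$,
$$\Big|\sum_k\sum_{h\in\mathcal I_k}\big(\ell_k^i(x_h)-\ell_k^i(z_h^{i'})\big)\Big|\le\kappa mD^2.\tag{3.7}$$

(c) *Upper bounds at the running averages.* For $j\le m$ put
$$b_j=\frac1j\sum_{h\le j}x_h,\qquad\Gamma_j^i=jL_j^i(b_j)=\sum_{k,h\le j}\ell_k^i(x_h).$$
We claim that
$$\Gamma_j^i\le\kappa mD^2\qquad(i=0,\dots,4).\tag{3.8}$$
For $i=3,4$, monotonicity gives $\ell_k^i(z_h^i)+\ell_h^i(z_k^i)\le0$. In the same way, monotonicity of $A$ gives
$$\sum_{k,h\le j}\ell_k^2(z_h^2)\le j\sum_{k,t}\|A\eta_{kt}\|^2\le8mD^2.$$
In these three cases the claim follows from (3.7).

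For $l=0,1$, split $\Gamma_j^l$ into the parts $k<h$, $k=h$ and $k>h$. Since $x_h\in C_h$,
$$\Big|\sum_{k<h\le j}\ell_k^l(x_h)\Big|=\Big|\sum_{h=2}^jL_{h-1}^l(x_h)\Big|\le72mD^2.\tag{3.9}$$
The diagonal part is at most $\kappa mD^2$, because $\ell_k^l(x_k)\le\ell_k^l(p)+2D\|\nabla\ell_k^l\|$.

For the remaining part, apply (2.2) with $x=\xi_{ht}$ and $y=\xi_{kt'}$. Summing over $t,t'$ and dividing by $K$ gives
$$\ell_k^l(z_h^1)\le\sigma_0\ell_h^0(z_k^1)+\sigma_1\ell_h^1(z_k^1)+\frac\kappa K\sum_t\rho(\xi_{ht})\sum_{t'}\rho(\xi_{kt'}).$$
Sum this over $h<k\le j$. By (3.4), the last terms total at most
$$\frac\kappa K\Big(\sum_{k,t}\rho(\xi_{kt})\Big)^2\le\kappa mD^2.$$
In the other terms on the right, an earlier function is evaluated at a later point. Their sums are therefore bounded in absolute value by $\kappa mD^2$, by (3.7) and (3.9). One more use of (3.7), on the left, proves (3.8).

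(d) *Lower bounds at the running averages.* For $y\in C$ let
$$M_j(y)=\max\{|L_k^l(y)|:k<j,\ l=0,1\},\qquad M_1=0.$$
We first show that
$$\Theta_j(y)\le\tfrac16M_j(y).\tag{3.10}$$
If $M_j(y)\le72D^2$, then $y\in C_j$ and $\Theta_j(y)\le0$. Otherwise put $\theta=48D^2/M_j(y)\in(0,1)$. By (3.3), the point $(1-\theta)p+\theta y$ belongs to $C_j$. Hence $\theta\Theta_j(y)\le-(1-\theta)\Theta_j(p)\le8D^2$, which is (3.10).

Let $Z=\max\{|\Gamma_k^l|:k\le m,\ l=0,1\}$. For $k<j$,
$$jL_k^l(b_j)=\Gamma_k^l+\sum_{h=k+1}^jL_k^l(x_h).$$
Each $x_h$ in this sum lies in $C_{k+1}$, so $jM_j(b_j)\le Z+72mD^2$. Take $y=b_j$ in (3.2) and multiply by $j$. Since $E_1(b_j)\le\kappa D^2$, (3.10) gives
$$\tfrac23\Gamma_j^0+\tfrac13\Gamma_j^1+\Gamma_j^2+\Gamma_j^3+\Gamma_j^4\ge-\tfrac16Z-\kappa mD^2.$$
Together with (3.8), this implies $|\Gamma_j^i|\le\frac12Z+\kappa mD^2$ for all $i$ and $j$. Taking the maximum over $j$ and $i=0,1$, we get $Z\le\kappa mD^2$. For $j=m$ we conclude that
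$$|L_m^i(b)|\le\kappa D^2\quad(i=0,\dots,4),\qquad M_m(b)\le\kappa D^2.\tag{3.11}$$

(e) *The residual.* Put $\delta=D/\sqrt{mK}$ and $\bar z^i=\frac1m\sum_kz_k^i$. By (3.6) and $K\le m$, we have $\|b-\bar z^i\|\le4\delta$.

Let $q$ be the average of the points $\pi\xi_{kt}$. By (3.4), $\|q-b\|\le\kappa\delta$. Average (2.1) over $x=\xi_{kt}$ and use (3.5) and (3.11). For $y\in C$ this gives
$$\|Ty-q\|^2-\|y-q\|^2\le\frac{\sigma_0L_m^0(y)+\sigma_1L_m^1(y)}{mK}\le\kappa\big(\delta^2+\delta\|y-b\|\big).$$
Taking $y=b$ and then $y=Tb$ shows that $Tb$ and $T^2b$ are within $\kappa\delta$ of $q$. So the first two terms of $\operatorname{res}(b)$ are at most $\kappa\delta$.

Inverse strong monotonicity, (3.4) and (3.11) give
$$\frac1{mK}\sum_{k,t}\|Ab-A\eta_{kt}\|^2\le\langle Ab,b-\bar z^2\rangle-\frac1{mK}\sum_{k,t}\langle A\eta_{kt},b-\eta_{kt}\rangle\le4\delta\|Ab\|+\kappa\delta^2.$$
The average of $\|A\eta_{kt}\|^2$ is at most $8\delta^2$, so $\|Ab\|\le\kappa\delta$. The same argument, with $\tilde F$, the points $z_k^4$ and the function $L_m^4$, gives $\|b-J_1^Fb\|\le\kappa\delta$.

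Finally let $y=J_1^Bb\in C$ and $v=b-y\in By$. Monotonicity of $B$ gives $L_m^3(y)\le2mK\langle v,y-\bar z^3\rangle$. Therefore
$$2mK\big(\|v\|^2-4\delta\|v\|\big)\le-L_m^3(y)\le\kappa\big(D^2+D\sqrt{mK}\,\|v\|\big).$$
The second inequality is (3.2) at $y$, with its other terms estimated by (3.5), (3.10), (3.11) and $\|y-p\|\le2D$. It follows that $\|v\|\le\kappa\delta$. Hence
$$\|b-J_1^B(b-Ab)\|\le\|v\|+\|Ab\|\le\kappa\delta.\qquad\square$$

We turn to lower bounds. In (i) below, an *orbit query* at $x$ returns all the points $T^jx$, $j\ge1$.

**Theorem 3.2** *Let $\dim H=\infty$, $C=H$ and $A=B=0$. Consider any deterministic method with a finite bound on its total number of queries. In each of the following cases there is a problem having a solution within distance $D$ of $u$ on which the output $w$ satisfies the stated inequality. In (i)–(iii), $T$ is nonexpansive. In (i), (ii) and (iv), $F$ is the normal cone operator of a closed affine subspace.*

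(i) *If the method uses $T$ only through at most $q$ orbit queries, then $\operatorname{res}(w)\ge D/\sqrt{q+2}$.*

(ii) *If it uses at most $n$ resolvents of $F$, then $\operatorname{res}(w)\ge D/\big(2\sqrt2\,(n+1)\big)$.*

(iii) *If it uses at most $n$ resolvents of $F$, with parameters at most $R\in[1,\infty)$, then $\operatorname{res}(w)\ge D/\big(2\sqrt{e(n+1)R}\big)$.*

(iv) *Suppose that $T$, instead of satisfying (1.1), may be any continuous quasi-nonexpansive mapping with $I-T$ demiclosed at $0$. If the method uses at most $n$ resolvents of $F$, then $\operatorname{res}(w)\ge D/\sqrt{8(2n+3)}$.*

*Proof* Translate $u$ to $0$. By Lemma 2.3 we may work in a space $X$ and assume that every query and the output lie in the span of the earlier answers. We construct a problem with a solution $p$ and bound $\operatorname{res}(w)/\|p\|$ from below. A dilation, which leaves resolvent parameters unchanged, then makes $\|p\|=D$. Recall that every resolvent of a normal cone operator $N_S$ equals $P_S$.

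(i) Let $X=\mathbb R^d$ with $d=q+2$. Let $T_0x$ be the nonincreasing rearrangement of $(|x_1|,\dots,|x_d|)$. This mapping is nonexpansive by the rearrangement inequality. It is idempotent, so an orbit query amounts to one evaluation. Let $F_0=N_S$ with $S=\{x:x_d=1\}$, and let $p=(1,\dots,1)$.

After $i$ evaluations of $T_0$, all answers lie in $\operatorname{span}\{e_1,\dots,e_i,e_d\}$. Indeed, a vector in this space has at most $i+1$ nonzero entries, and $P_S$ changes only the last entry. Thus $w$ has a zero entry, and $(T_0w)_d=0$. Hence
$$\operatorname{res}(w)\ge|w_d|+|1-w_d|\ge1,\qquad\|p\|=\sqrt{q+2}.$$

(ii) We split a chain into odd and even links, as in [21]. Let $X=\mathbb R^d$ with $d=2n+2$. Take $T_0=P_{S_1}$, $F_0=N_{S_2}$ and $p=(1,\dots,1)$, where
$$S_1=\{x_1=1,\ x_2=x_3,\ \dots,\ x_{2n}=x_{2n+1}\},\qquad S_2=\{x_1=x_2,\ \dots,\ x_{2n+1}=x_{2n+2}\}.$$
After $i$ resolvents, all answers lie in the $T_0$-invariant space $\operatorname{span}\{e_1,\dots,e_{2i+1}\}$. So $w_d=0$, and
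$$\operatorname{res}(w)^2\ge(1-w_1)^2+\frac12\sum_{i<d}(w_i-w_{i+1})^2\ge\frac1{2d},\qquad\|p\|^2=d.$$

(iii) Put $\tau=1/(4(n+1)R)$. On the line $\mu=\tau+\mathrm i\omega$ take the probability measure
$$d\nu=\frac{\tau\,d\omega}{\pi(\tau^2+\omega^2)}.$$
Regard $Y=L^2(\nu;\mathbb C)$ as a real Hilbert space. On $X=Y\times Y$ put $p=(-1,0)$ and
$$T_0(\xi,\eta)=(\xi,0),\qquad F_0x=G(x-p),\qquad G(\xi,\eta)=(\mu\xi,\ \eta-2\sqrt\tau\,\xi),$$
where $G$ is defined whenever $\mu\xi\in Y$. The linear operator $G$ is monotone, since $\langle G(\xi,\eta),(\xi,\eta)\rangle=\|\eta-\sqrt\tau\,\xi\|^2$. The resolvents
$$J_r^{F_0}(\xi,\eta)=\Big(f-1,\ \frac{\eta+2r\sqrt\tau\,f}{1+r}\Big),\qquad f=\frac{\xi+1}{1+r\mu},$$
are defined everywhere, so $F_0$ is maximal monotone.

After resolvents with parameters $r_1,\dots,r_i$, the first component of every answer lies in the linear space of functions
$$P(\mu)\Big/\prod_{j\le i}(1+r_j\mu),\qquad P\text{ a polynomial},\quad\deg P\le i,\quad P(0)=0.$$
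We may assume that exactly $n$ resolvents are used. Write $w=(\xi,\eta)$, $f=(\xi+1)/(1+\mu)$ and $r_{n+1}=1$. Looking at second components, we get
$$\operatorname{res}(w)\ge\|\eta\|+\big\|\tfrac12\eta-\sqrt\tau\,f\big\|\ge\sqrt\tau\,\|f\|.$$
Here $f=P_1(\mu)/\prod_{j\le n+1}(1+r_j\mu)$, with $\deg P_1\le n$ and $P_1(0)=1$. The function
$$\tilde f(\mu)=P_1(\mu)\Big/\prod_{j\le n+1}\big(1+r_j(2\tau-\mu)\big)$$
is bounded and analytic on $\operatorname{Re}\mu\le\tau$, and $|\tilde f|=|f|$ on the boundary line. Poisson's formula gives $\tilde f(0)=\int\tilde f\,d\nu$. Therefore
$$\|f\|\ge|\tilde f(0)|=\prod_{j\le n+1}(1+2\tau r_j)^{-1}\ge e^{-1/2}.$$
Since $\|p\|=1$, this proves (iii).

(iv) Let $N$ bound the number of evaluations of $T$, and put $\theta=(N+1)^{-1/2}$. Write the points of $X=\mathbb R^{n+1}\times\mathbb R^{n+1}\times\mathbb R^{N+1}$ as $(x,y,c)$. Define
$$x_1'=1,\qquad x_{j+1}'=x_{j+1}+\min\{1,2|y_j|\}(1-x_{j+1}),\qquad\phi=\min\{1,|c_{N+1}|/\theta\},$$
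$$T_0(x,y,c)=\big((1-\phi)x'+\phi\mathbf 1,\ (1-\phi)y+\phi\mathbf 1,\ (\theta,c_1,\dots,c_N)\big),$$
where $\mathbf 1$ denotes a vector of ones.

At a fixed point $c=\theta\mathbf 1$, so $\phi=1$. The only fixed point is therefore $p=(\mathbf 1,\mathbf 1,\theta\mathbf 1)$, and $\|p\|^2=2n+3$. None of the three components moves away from the corresponding component of $p$. Thus $T_0$ is continuous and quasi-nonexpansive, and so is $T_Q$. Also $I-T_Q$ is demiclosed, because $Q^*$ has finite rank. Let $F_0=N_S$ with $S=\{(x,y,c):x=y\}$.

Each evaluation of $T_0$ extends the support of $c$ by at most one place. So $\phi=0$ at every query and at the output. By induction, after $i$ resolvents all answers have $x_j=0$ for $j>i+1$ and $y_j=0$ for $j>i$. The output $w=(x,y,c)$ thus has $y_{n+1}=0$. Let $j$ be the first index with $|y_j|<\frac12$. Then $x_j'=1$, and
$$\operatorname{res}(w)\ge|1-x_j|+\frac{|x_j-y_j|}{\sqrt2}\ge\frac1{2\sqrt2}.\qquad\square$$

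**Remark 3.3** The first $q$ steps of (1.3) use at most $q$ orbits. By (i), their worst-case residual is at least $D/\sqrt{q+2}$. This holds for any fixed $V$ and $g$, any parameters, and any lengths or weights of the means.

Scheme (3.1) evaluates $A$ more often than (1.3) does, and this cannot be avoided. In (i), replace the data by $A=\frac12(I-T_Q)$ and $T=I$. Then $q$ evaluations of $A$ leave a residual of at least $D/(2\sqrt{q+2})$.

Let $\mathcal E(n,N,R)$ be the infimum of the worst-case residual over deterministic methods that use at most $n$ resolvents, all with parameters at most $R$, and at most $N$ forward evaluations. The worst case is over all data of Section 1 with coefficients bounded by $\Lambda$ and with a solution within distance $D$ of $u$. The value $R=\infty$ means that every positive parameter is allowed.

**Theorem 3.4** *Let $\dim H=\infty$, $n,N\ge1$ and $2\le R\le\infty$. Then*
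$$\frac D{13}\Big(\frac1n+\frac1{\sqrt{nR}}+\frac1{\sqrt N}\Big)\le\mathcal E(n,N,R)\le\kappa D\Big(\frac1n+\frac1{\sqrt{nR}}+\frac1{\sqrt N}\Big).$$
*The upper bound holds in every real Hilbert space.*

*Proof* By Theorem 3.2(i)–(iii),
$$\frac D{\sqrt N}\le\sqrt3\,\mathcal E,\qquad\frac Dn\le4\sqrt2\,\mathcal E,\qquad\frac D{\sqrt{nR}}\le2\sqrt{2e}\,\mathcal E.$$
Adding these inequalities gives the lower bound.

For the upper bound, let $K$ be a power of two and let $m\ge K$. Define an *$(m,K)$-run* as follows. Begin with $a=Au$, so that $\|a-Ap\|\le D$. For each power of two $K'<K$, in increasing order, apply (3.1) from $u$ with inner length $K'$ and $32K'$ steps, and replace $a$ by $a^+$. By Theorem 3.1, this improves the bound $\|a-Ap\|\le D/K'$ to $\|a-Ap\|\le D/(2K')$. Finally apply (3.1) with $K$ and $m$. The output satisfies
$$\operatorname{res}(b)\le\frac{\kappa_0D}{\sqrt{mK}},\qquad\|b-u\|\le3D,\tag{3.12}$$
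where $\kappa_0\ge1$ depends only on $\Lambda$. The run uses at most $64K+2m\le66m$ resolvents, with parameters at most $K+1$. It uses at most $32K^2+3mK\le35mK$ forward evaluations.

If $\min\{n,N\}<66$, return $u$, whose residual is at most $8D$. Otherwise put $m=\lfloor\min\{n,N\}/66\rfloor$, and let $K$ be the largest power of two not exceeding $\min\{m,\,R-1,\,N/(35m)\}$. The $(m,K)$-run respects all three restrictions. If $N<n$, then $mK\ge N/132$. If $n\le N$, then $m\ge n/132$ and
$$mK\ge\tfrac12\min\{m^2,\ mR/2,\ N/35\}.$$
In either case (3.12) gives the upper bound. $\square$

The next theorem removes the need to know $D$ and returns to the hierarchical problem.

**Theorem 3.5** *Let $T,A,B,F$ be as in Section 1, let $\Lambda$ be known, and allow all resolvent parameters.*

(i) *From $u\in C$ and $\varepsilon>0$ one can compute $b\in C$ such that, for every $p\in\Omega$,*
$$\operatorname{res}(b)\le\varepsilon,\qquad\|b-u\|\le3\varepsilon+6\|u-p\|,$$
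*using at most $\kappa(1+\|u-p\|/\varepsilon)$ resolvents and $\kappa(1+\|u-p\|/\varepsilon)^2$ forward evaluations.*

(ii) *Under the assumptions on $V,g,\gamma$ in Section 1, one can compute points $b_s\in C$ that converge strongly to the solution $p_0$ of (1.4) and satisfy $\operatorname{res}(b_s)\le2^{-s}$. Computing $b_1,\dots,b_s$ takes $o(2^s)$ resolvents, $o(4^s)$ forward evaluations and $O(s)$ evaluations of $V$ and $g$.*

*Proof* (i) For $j=0,1,\dots$ put $D=2^j\varepsilon$, and make an $(m,m)$-run with $m$ the least power of two satisfying $m\ge\kappa_02^j$. Abandon the run if some $C_k$ is empty. Accept its output if $\operatorname{res}(b)\le\varepsilon$ and $\|b-u\|\le3D$; this test takes five evaluations.

By (3.12), acceptance occurs at the latest when $D\ge\|u-p\|$. So the accepted value satisfies $D\le\max\{\varepsilon,2\|u-p\|\}$. The costs are bounded by geometric sums, which proves (i).

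(ii) Let $x_s$ be generated by (1.3), with parameters as in Section 1, and put $u_s=P_Cx_s$. By [8, Theorem 3.1], $u_s\to p_0$. Apply (i) to $u_s$ and $\varepsilon=2^{-s}$, and call the result $b_s$. Then $b_s\to p_0$.

Generating $x_1,\dots,x_s$ takes $O(s)$ resolvents and $O(s^2)$ forward evaluations. The applications of (i) take at most
$$\kappa\sum_{j\le s}\big(1+2^j\|u_j-p_0\|\big)=o(2^s)\quad\text{and}\quad\kappa\sum_{j\le s}\big(1+2^j\|u_j-p_0\|\big)^2=o(4^s)$$
evaluations of the two kinds, respectively. $\square$

The little-$o$ estimates concern a fixed problem, whereas Theorem 3.4 concerns the worst case for a fixed budget. No rate is asserted for $\|b_s-p_0\|$.

## 4 Applications

For a nonempty closed convex set $S$, write
$$VI(S,A)=\{x\in S:\langle Ax,y-x\rangle\ge0\text{ for all }y\in S\}=(A+N_S)^{-1}0.$$
Every resolvent of $N_S$ is $P_S$, so large parameters carry no extra cost in this setting.

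**Theorem 4.1** *Let $T:H\to H$ be 2-generalized hybrid, let $A:H\to H$ be 1-inverse strongly monotone, and let $S_1,S_2\subset H$ be closed and convex. Suppose that $\operatorname{Fix}(T)\cap VI(S_1,A)\cap S_2$ contains a point within distance $D$ of $u$. For $0<\varepsilon\le D$, a point $w$ with*
$$\|w-Tw\|+\|Tw-T^2w\|+\|w-P_{S_1}(w-Aw)\|+\|w-P_{S_2}w\|\le\varepsilon$$
*can be found with at most $\kappa D/\varepsilon$ projections onto $S_1$ and $S_2$ and at most $\kappa D^2/\varepsilon^2$ evaluations of $T$ and $A$. All other projections used are onto explicitly given polyhedra. If $\dim H=\infty$, neither order can be improved by a deterministic method as $D/\varepsilon\to\infty$, whatever finite budget is allowed for the other operation.*

*Proof* Apply Theorem 3.5(i) with $C=H$, $B=N_{S_1}$ and $F=N_{S_2}$. The examples in Theorem 3.2(i) and (ii) are of this form, with $S_1=H$ and $A=0$. $\square$

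Next let $C$ be bounded and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $f:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Let $MEP(f,\varphi)$ be the set of $x\in C$ such that $f(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in C$. By [8, Lemmas 4.2 and 4.4], this is the zero set of a maximal monotone operator $F$ with domain in $C$, and $J_r^Fx$ is the unique $z\in C$ satisfying
$$f(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.\tag{4.1}$$

**Theorem 4.2** *Let $C,f,\varphi,F$ be as above and let $T,A,B$ be as in Section 1. Suppose that*
$$\operatorname{Fix}(T)\cap(A+B)^{-1}0\cap MEP(f,\varphi)$$
*contains a point within distance $D$ of $u\in C$. For $0<\varepsilon\le D$, a point of residual at most $\varepsilon$ can be found with at most $\kappa D/\varepsilon$ solutions of (4.1) and resolvents of $B$, all with parameters at most $\kappa D/\varepsilon$, and at most $\kappa D^2/\varepsilon^2$ evaluations of $T$ and $A$.*

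*Proof* Make an $(m,m)$-run with $m$ the least power of two satisfying $m\ge\kappa_0D/\varepsilon$, and apply (3.12). Each resolvent of $F$ is one solution of (4.1). $\square$
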